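# On the Asymptotic Size and Shape of Petri Net State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an asymptotic counting law for every Petri net whose initial markings are given by a Presburger predicate with one integer parameter $n$. Along each residue class of a computable period, the number of reachable markings is eventually zero, or at least exponential in $n$ (possibly infinite), or equivalent to $c\,n^k$ for a computable integer $k$ and a real number $c>0$. Such a law was known for Presburger-definable state spaces, such as those of nets that polyhedral reductions reduce fully. We need no assumption of this kind.

In the polynomial case, the rescaled state space is described by finitely many compact limit shapes, which need not be polyhedra. Moreover, the proportion of reachable markings that satisfy a given Presburger property then converges along residue classes. The main step is a dilation lemma, which turns a run at one scale into a run at a much larger scale with arbitrarily small relative loss.

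**Keywords:** Petri nets, Model counting, Polyhedral reductions, Limit shapes

## 1. Introduction

This work is about counting the reachable markings of a Petri net whose initial marking depends on a parameter $n$, such as a number of clients or resources. Polyhedral reductions were first designed for this task [2]. They describe the state space of a net by linear constraints over the state space of a smaller net. When nothing is left of the net, counting markings amounts to counting the solutions of these constraints.

Amat, Dal Zilio and Le Botlan [1] gave a procedure for proving such reductions on parametric nets, and for checking the partition property that counting requires. They also identified the scope of the technique: the parts of a net that a reduction removes are *flat*, which means that their state space is Presburger-definable [3]. If the whole relation between $n$ and the reachable markings is Presburger-definable, with finitely many markings for each $n$, then the count is eventually a polynomial on each residue class [4].

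This leaves open what happens for all other nets, which can weakly multiply or exponentiate [5]. Their number of markings could conceivably grow like $n\log n$, $n^{3/2}$ or $2^{\sqrt n}$. It could also have an integer degree but no leading coefficient, like $n^2(2+\sin\log n)$.

We show that none of this happens. Along residue classes, a nonempty state space is either at least exponential, or its size is equivalent to $c\,n^k$ (Theorem 2.1). Thus the leading term of the counting law for flat nets is valid for every net that avoids exponential growth.

The closest earlier results concern termination times and counter values in vector addition systems with states (VASS). After work by Brázdil et al. [6] and Leroux [7], Zuleger [8] proved that these quantities are $\Theta(n^k)$ or at least exponential in a connected VASS started from any configuration of size $n$. Ajdarów and Kučera [9] treated general control graphs. These results bound extremal runs up to constant factors, and they do not count markings. It is also known that unbounded weakly computable functions are at least linear [10], and that reachability sets have good approximations by linear sets [11]. We know of no earlier result that gives the asymptotic size of a general state space. The nearest analogue is in group theory, where Pansu [12] proved that balls in a finitely generated nilpotent group have size equivalent to $c\,n^k$. We borrow from that setting the idea of dilating different directions by different powers.

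### Description of our approach

Consider the net with places $p,q,x,y,z$ and transitions
$$
p+x\to p+y+z,\qquad p+y\to q,\qquad q+y\to q+x,\qquad q\to p .
$$
Start with one token in $p$ and $n$ tokens in $x$. Then $x$ and $y$ range up to $n$, while $z$ ranges up to about $n^2/2$. After division by $n$, $n$ and $n^2$, the reachable markings fill the curved body
$$
x,y\ge 0,\qquad x+y\le 1,\qquad 0\le z\le \tfrac12\bigl(1-(x+y)^2\bigr), \tag{1}
$$
once for each position of the control token. This body has volume $1/8$, and there are about $n^4/4$ reachable markings.

For a general net we have no formula for the limit shape. We prove that it exists by showing that whatever can be reached at a large scale $n$ can be reached, almost in the same proportions, at every much larger scale $N$.

Adding copies of a run does not achieve this, since it multiplies $z$ by $N/n$ where we need $(N/n)^2$. We therefore cut the run into chunks, dilate each chunk recursively, and repeat it about $N/n$ times. Between repetitions, we steer the quickly varying counters back to their earlier values. Long chunks make the total cost of steering negligible, and a small reserve of tokens absorbs the remaining errors.

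### Outline and contributions

Section 2 states the results and gives two lemmas on flows. Section 3 decomposes the state space and assigns an exponent to each counter and transition. Section 4 builds the reserve of tokens and settles the exponential case. Section 5 proves the dilation lemma, which is the main technical contribution. Section 6 derives the limit shapes and the counting law. Section 7 gives two consequences and completes the example.

## 2. Petri nets and parametric state spaces

We use the maximum norm throughout. Constants in $O(\cdot)$ depend only on the net, the predicates, and choices declared to be fixed.

### 2.1 Parametric state spaces

Let $\mathcal N=(P,T,\mathrm{Pre},\mathrm{Post})$ be a Petri net, and let $C(n,m)$ be a Presburger predicate on $\mathbb N\times\mathbb N^P$. We write $R_n$ for the set of markings reachable from some $m_0$ that satisfies $C(n,m_0)$.

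**Theorem 2.1 (State Space Asymptotics).** Given $\mathcal N$ and $C$, one can compute a period and, for each residue class of this period, determine one of the following statements that holds as $n\to\infty$ in the class:

1. $R_n$ is eventually empty.
2. Eventually $|R_n|\ge 2^{\delta n}$ for some $\delta>0$. Here $R_n$ may be infinite.
3. $|R_n|\sim c\,n^k$ for some real $c>0$ and some $k\in\mathbb N$.

In the third case $k$ is computable.

An *observation* is a Presburger predicate $E(n,m,y)$ that relates each pair $(n,m)$ to finitely many vectors $y$ of natural numbers. A semilinear representation of $E$ shows that then $\|y\|=O(1+n+\|m\|)$. Put
$$X_n=\{y\mid E(n,m,y)\text{ for some }m\in R_n\}.$$

**Theorem 2.2 (Observed State Spaces).** Take a residue class in case 3 of Theorem 2.1, and an observation $E$. One can effectively split the class into finitely many residue classes such that, on each of them, either $X_n$ is eventually empty or $|X_n|\sim c'n^{k'}$ with $c'>0$ and $k'\in\mathbb N$. The alternative is decidable and $k'$ is computable.

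We do not claim that $c$ and $c'$ are computable.

### 2.2 Flows and cuts

A VASS with $d$ counters is a finite directed multigraph whose edges $e$ carry actions $\Delta(e)\in\mathbb Z^d$. A *flow from $q$ to $q'$* is a vector indexed by edges, with entries of any sign, that satisfies the Kirchhoff equations of a path from $q$ to $q'$. It is a *circulation* if $q=q'$. Its effect is $\Delta(f)=\sum_e f(e)\Delta(e)$. When a linear form is applied to a path, it is applied to the Parikh vector of the path.

The *hurdle* $H(\sigma)$ of a path is the least vector from which it can be fired. Thus $H(\sigma)(i)$ is the maximum of $-\Delta(\pi)(i)$ over the prefixes $\pi$ of $\sigma$.

A *cut* is a nonempty proper set $U$ of states. Define
$$
\partial_U(f)=\sum_{e\text{ leaves }U}f(e),\qquad D_U(f)=\sum_{e\text{ starts in }U}f(e)\Delta(e).
$$

**Lemma 2.3 (Cut Inequality).** If every subpath of $\sigma$ changes counter $i$ by at most $h$ in absolute value, then $|D_U(\sigma)(i)|\le h\,(\partial_U(\sigma)+1)$.

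*Proof.* The steps that start in $U$ form at most $\partial_U(\sigma)+1$ blocks of consecutive steps. ∎

The next lemma is a converse up to a constant factor. Its proof is a discrepancy argument for rotor walks, in the spirit of Holroyd and Propp [13].

**Lemma 2.4 (Scheduling).** Let $f$ be an integer circulation that is positive on all edges of a fixed strongly connected VASS. On every state $q$ there is a cycle with Parikh vector $f$ whose prefixes $\pi$ satisfy, for all $i$,
$$
|\Delta(\pi)(i)|=O\Bigl(1+|\Delta(f)(i)|+\max_U\frac{|D_U(f)(i)|}{\partial_U(f)}\Bigr).
$$

*Proof.* Choose a spanning tree directed towards $q$. Give the $f(e)$ copies of each edge $e$ the stamps $1/f(e),2/f(e),\dots,1$. At each state, list the outgoing copies by increasing stamp, with a copy of the tree edge last. Walk from $q$, always taking the next copy in the list.

This is an Euler tour, by the classical last-exit argument [14]. Indeed, the walk can only stop at $q$, with all copies entering $q$ used. If all copies entering a state are used, then its children in the tree have exhausted their lists, so all copies entering them are used too.

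For a prefix $\pi$, let $\theta_p$ be the last stamp used at state $p$, or $0$ if there is none. An edge $e$ starting at $p$ occurs $\theta_pf(e)+O(1)$ times in $\pi$. With $U_\tau=\{p\mid\theta_p>\tau\}$, this gives
$$
\Delta(\pi)=\int_0^1D_{U_\tau}(f)\,d\tau+O(1).
$$
The values of $\tau$ for which $U_\tau$ contains all states contribute at most $|\Delta(f)(i)|$ to counter $i$.

Let $\theta<\theta'$ be consecutive values among the $\theta_p$, and put $U=U_\theta$. The prefix leaves $U$ at least $\theta'\partial_U(f)-O(1)$ times. Since $f$ is a circulation, the prefix enters $U$ at most $\theta\,\partial_U(f)+O(1)$ times. The numbers of exits and entries differ by at most one, so $\theta'-\theta=O(1/\partial_U(f))$. Summing over these intervals proves the bound. ∎

## 3. Decomposing the state space

### 3.1 Normal sequences

We encode $X_n$ by a VASS with two copies of $P$, a counter for $n$, and counters for $y$. It starts from $0$ and works in three phases.

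1. It generates a tuple $(n,m_0,m,y)$ satisfying $C(n,m_0)\wedge E(n,m,y)$, by adding a base and nonzero periods from a semilinear representation.
2. It simulates $\mathcal N$ on the copy that holds $m_0$, using two steps for each firing.
3. It decrements corresponding counters of the two copies together.

A run is accepting if it ends in the third phase with both copies empty. Its *output* is the final value of $(n,y)$, and its *parameter* is $n$. The outputs with parameter $n$ form the set $\{n\}\times X_n$. Taking $y=m$ as the observation gives $R_n$.

We use the decomposition of Mayr, Kosaraju and Lambert, in the version of Leroux and Schmitz [15]. A *sequence* consists of strongly connected VASS, called *components*, joined in a line by single actions. Each component has entry and exit states, and entry and exit constraints in $(\mathbb N\cup\{\omega\})^d$. A run of the sequence crosses every component, keeps all counters nonnegative, and meets the finite entries of the constraints exactly.

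The *characteristic vector* $w(\rho)$ of a run lists, for each component, the entry values $x$, the Parikh vector $v$ and the exit values $x'$. It solves the *characteristic system*. This linear system consists of the Kirchhoff equations, the equations $x'=x+\Delta(v)$, the finite constraints, and the equations of the joining actions.

Let $\mathcal L$ be the lattice of integer solutions, of any sign, of the associated homogeneous system. A counter is *fixed* in a component if all cycles have effect zero on it, and *active* otherwise. An active counter is always considered together with its component.

**Theorem 3.1 (Decomposition [15, Sect. 4]).** One can compute finitely many sequences, each starting from $0$, whose runs together have exactly the action words of the accepting runs. Each sequence is *normal*, which implies the following.

- **(N1)** The characteristic system has a nonnegative integer solution. Some vector of $\mathcal L$ is positive on all edges and on all entry and exit values whose constraint is $\omega$.
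- **(N2)** Each component has a cycle $u$ on its entry state that is fireable from the entry constraint and strictly increases every active counter with a finite entry constraint. Symmetrically, a cycle $u'$ on the exit state is fireable backwards from the exit constraint and strictly decreases every active counter with a finite exit constraint.
- **(N3)** If a fixed counter has a finite entry or exit constraint, then the value that this forces at each state of the component is nonnegative.

Until Section 6.2 we work with one normal sequence. The output and the parameter are coordinates of the characteristic vector. We denote these linear maps by $\mathrm{out}$ and $\nu$.

### 3.2 Exponents

Put $r=d+1$. A *split vector* $z$ gives, for each component, counter vectors and edge vectors $(x_0,v_1,x_1,\dots,v_r,x_r)$. Its *merge* is $\bar z=(x_0,\sum_sv_s,x_r)$. The *height* of an active counter is $h_i(z)=\sum_sx_s(i)$.

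Let $\mathcal K_1$ be the cone of nonnegative split vectors such that each $v_s$ is a circulation, $x_s=x_{s-1}+\Delta(v_s)$, and $\bar z$ solves the homogeneous system. We define cones $\mathcal K_1\supseteq\mathcal K_2\supseteq\cdots$ together with *exponents*
$$
\begin{aligned}
a(i)&=\sup\{k\mid h_i\text{ is not identically zero on }\mathcal K_k\},\\
t(e)&=\sup\{k\mid \textstyle\sum_sv_s(e)\text{ is not identically zero on }\mathcal K_k\}.
\end{aligned}
$$
For a cut $U$ of a component, $t(U)$ is the largest exponent of an edge leaving $U$. The cone $\mathcal K_{k+1}$ consists of the $z\in\mathcal K_k$ with $\nu(\bar z)=0$ and
$$
D_U(v_s)(i)=0\quad\text{for all }s\text{ and all }U,i\text{ with }a(i)+t(U)\le k. \tag{2}
$$
This construction adapts the layered constraint systems of [8] to runs with prescribed endpoints.

All exponents are at least $1$. For edges this is (N1). For counters, take a large multiple $(x,v,x')$ of the positive vector in (N1), and split its flow into $u$ and $v-u$. By (N2), the intermediate vector $x+\Delta(u)$ is positive on all active counters. Hence (2) only involves exponents below $k$. These are determined by $\mathcal K_1,\dots,\mathcal K_k$, so the definition is not circular.

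Suppose that no exponent lies in an interval $(b,2b]$, with $b\ge1$. Then, by induction on $k>2b$, no new equation appears in (2) and the cones remain constant. Such a $b$ exists, since there are finitely many exponents. So we can compute all exponents and the final cone $\mathcal K_\infty$.

Fix an integer point $g_k$ in the relative interior of $\mathcal K_k$, including for $k=\infty$. Then $h_i(g_k)>0$ exactly when $k\le a(i)$. Also, in $g_k$, *each* $v_s(e)$ is positive exactly when $k\le t(e)$. Indeed, we stay in $\mathcal K_k$ if we replace all $v_s$ by their average and interpolate the $x_s$ linearly.

**Lemma 3.2 (Upper Bounds).** Let $\rho$ be a run with parameter $n\ge1$. For each fixed $k\ge0$, the vector $w(\rho)$ is within $O(n^k)$ of the merge of a vector in $\mathcal K_{k+1}$. The run uses each edge $O(n^{t(e)})$ times, and each active counter stays $O(n^{a(i)})$, whenever these exponents are finite.

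*Proof.* In each component, divide the run into $r$ possibly empty segments, so that every counter attains its maximum at an endpoint of a segment. Let $z$ be the resulting split vector. Then $h_i(z)$ bounds counter $i$ throughout its component.

We show by induction that $z$ violates the equations of $\mathcal K_{k+1}$ by $O(n^k)$. By Hoffman's bound [16], it is then within $O(n^k)$ of that cone. In particular, the heights and edge counts of exponent $k$ are $O(n^k)$.

The equations of $\mathcal K_1$ are violated by $O(1)$, and $\nu(\bar z)=n$. For an equation (2), Lemma 2.3 and the induction hypothesis give $|D_U(v_s)(i)|=O(n^{a(i)+t(U)})=O(n^k)$. ∎

## 4. Building a reserve of tokens

A *marked run* visits every state of every component, and has one distinguished visit to each entry state. Its *reserve* is the vector of values of the active counters at these visits. The first lemma is Lambert's iteration argument [17].

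**Lemma 4.1 (Initial Reserve).** There are marked runs whose reserve is arbitrarily large in every coordinate.

*Proof.* Scale the positive vector $(x,v,x')$ of (N1) so that $v-u-u'$ is positive on all edges, and $x+\Delta(u)$ and $x'-\Delta(u')$ are positive on active counters. Let $\theta$ be a cycle on the entry state with Parikh vector $v-u-u'$. Take a nonnegative integer solution of the characteristic system that is positive on all edges. Its flow is the Parikh vector of a path $\pi$.

Add $l\cdot(x,v,x')$ to this solution, and follow $u^l\theta^l\pi\,u'^{\,l}$ in each component. During $u^l$, active counters with a finite entry constraint are nonnegative by (N2). The other active counters are at least $l$ at the start of each $u$. The situation is symmetric for $u'^{\,l}$. All active counters are at least $l$ at the start of each $\theta$ and of $\pi$. Fixed counters are covered by (N3), or enter with value at least $l$.

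So this is a run for large $l$. We distinguish the visit after $u^l$. ∎

**Lemma 4.2 (Insertion).** Let $\beta$ be a marked run with reserve $b$, and let $(x,v,x')\in\mathcal L$ be nonnegative. Suppose that each component has a cycle $\theta$ on its entry state, with Parikh vector $v$, such that $H(\theta)(i)\le b(i)+x(i)$ for all active $i$. Then $w(\beta)+(x,v,x')$ is the characteristic vector of a marked run with reserve at least $b$.

*Proof.* In each component, insert $\theta$ at the distinguished visit. Shift the earlier part of the run by $x$ and the later part by $x'$. The homogeneous equations make these shifts consistent with the constraints and the joining actions.

Active counters stay nonnegative by assumption. At each state of $\theta$, a fixed counter $i$ has its value at the same state in $\beta$, plus $x(i)$. ∎

Call an integer vector $z\in\mathcal K_1$ *$K$-balanced* if all its heights and all its entries $v_s(e)$ are positive, and
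$$
|D_U(v_s)(i)|\le K\,h_i(z)\,\partial_U(v_s)\qquad\text{for all }s,\ U\text{ and active }i.
$$

**Lemma 4.3 (Growing the Reserve).** For every integer $K\ge1$ there is an integer $\lambda\ge1$ with the following property. Let $\beta_0$ be a marked run with reserve at least $\lambda$. Let $z_1,\dots,z_l$ be $K$-balanced, with $h_i(z_1)\le K$ and $h_i(z_{j+1})\le Kh_i(z_j)$ for all $i,j$. Then
$$w(\beta_0)+\lambda\sum_j\bar z_j$$
is the characteristic vector of a marked run whose reserve exceeds that of $\beta_0$ by at least $h(z_l)$.

*Proof.* Let $z$ be $K$-balanced. We have $|\Delta(v_s)(i)|\le h_i(z)$. So Lemma 2.4 realizes each $v_s$ by a cycle $\theta_s$ with hurdle at most $K'h(z)$ on active counters, for an integer constant $K'$.

If the reserve is at least $K'h(z)$, we can therefore insert $\theta_1\cdots\theta_r$. Moving the distinguished visit to the end of $\theta_1\cdots\theta_s$ increases the reserve by $x_s$. Hence $r+1$ insertions, one for each $s=0,\dots,r$, increase it by $h(z)$.

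Take $\lambda=KK'(r+1)$, and insert each $z_j$ in turn $\lambda$ times. Stage $j$ increases the reserve by $KK'h(z_j)\ge K'h(z_{j+1})$, which enables the next stage. ∎

Fix the characteristic vector $w_0$ of some run. All parameters of runs lie in $\nu(w_0+\mathcal L)$. If this set is a single value, the sequence is irrelevant for large $n$. From now on we assume that $\nu(\mathcal L)=p\mathbb Z$ with $p>0$.

**Proposition 4.4 (Exponential Case).** If $\mathrm{out}(\bar g_\infty)\ne0$, then there is $\delta>0$ such that the sequence has at least $2^{\delta n}$ outputs with parameter $n$, for every large $n\equiv\nu(w_0)\pmod p$.

*Proof.* The vectors $z(b)=g_1+b\,g_\infty$, for integers $b\ge1$, are $K$-balanced for one constant $K$. Indeed, if $a(i)$ and $t(U)$ are finite, then $g_\infty$ contributes nothing to $D_U(v_s)(i)$. Otherwise $h_i\,\partial_U(v_s)\ge b$.

Apply Lemma 4.3 to $z(1),z(2),z(4),\dots,z(2^l),z(b)$, where $1\le b\le2^l$. Since $\nu(\bar g_\infty)=0$, this gives $2^l$ different outputs with a common parameter $O(l)$.

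It remains to adjust the parameter. Choose $y\in\mathcal L$ with $\nu(y)=p$. Choose a multiple $y'$ of $\bar g_1$ such that $y'$ and $y'+y$ are nonnegative and positive on edges. If $\beta_0$ has a large enough reserve, both vectors can be inserted any number of times. Their parameters have greatest common divisor $p$, so they generate all large multiples of $p$. We can thus take $l$ proportional to $n$ and raise the parameter to exactly $n$. ∎

## 5. Dilating a path

Fix an integer $L\ge1$. From now on, every exponent larger than $L$ is replaced by $L$. For an integer $M\ge1$, put
$$g(M)=\sum_{k=1}^LM^kg_k .$$
In this vector $h_i\ge M^{a(i)}$ and $v_s(e)\ge M^{t(e)}$. By (2), it is $K$-balanced for a constant $K$ independent of $M$.

We work in one component and consider only its active counters. Let $\gamma_k$ be the flow of $\bar g_k$ in this component. For $k\le L$ we have
$$
\begin{aligned}
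&\gamma_k(e)>0\iff k\le t(e),\\
&D_U(\gamma_k)(i)=0\ \text{ if }k>a(i)+t(U),\\
&\Delta(\gamma_k)(i)=0\ \text{ if }k>a(i).
\end{aligned}\tag{3}
$$

### 5.1 Regions and profiles

For $0\le j\le L$, a *region of depth $j$* is a strongly connected component of the graph formed by the edges of exponent greater than $j$. For $j<L$ these edges are the support of the circulation $\gamma_{j+1}$, so each of them lies inside a region. The region of depth $0$ is the whole component. Regions of depth $L$ have no edges.

We measure flows in a region $S$ of depth $j$ by the following linear forms.

| Form | Value | Weight |
|---|---|---|
| edge form | $f(e)$, for an edge $e$ of $S$ | $t(e)-j$ |
| cut form | $D_U(f)(i)$, for a cut $U$ of $S$ | $a(i)+t(U)-j$ |
| effect form | $\Delta(f)(i)$ | $a(i)$ |

Here $t(U)$ is attained on an edge of $S$. All weights lie between $1$ and $2L$. Edge forms and cut forms are called *extensive*.

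The *profile* $[f]_n$ lists the values of all forms, each divided by $n^w$, where $w$ is its weight. Its effect entries are the *scaled effect* of $f$. The *fine profile* $\langle f\rangle_n$ is obtained from $[f]_n$ by multiplying the extensive entries by $n$. We also write $H_n(\sigma)(i)=H(\sigma)(i)/n^{a(i)}$.

Define the *padding*
$$\gamma_S(M)=\sum_{j<k\le L}M^{k-j}\,\gamma_k|_S .$$
Both $\gamma_S(M)$ and $\gamma_S(M)/M$ are integer circulations. By (3),
$$
\gamma_S(M)(e)\ge M^{t(e)-j},\quad\text{and every form of weight }w\text{ is }O(M^w)\text{ on }\gamma_S(M). \tag{4}
$$
For effect forms, when $S$ is not the whole component, this uses $\Delta(\gamma_k|_S)=D_S(\gamma_k)$ and $t(S)\le j$.

Fix $B\ge1$. A path in $S$ is *$B$-bounded at scale $n$* if it uses each edge at most $Bn^{t(e)-j}$ times and each subpath changes counter $i$ by at most $Bn^{a(i)}$. By Lemma 2.3, such a path and all its prefixes have profile $O(1)$.

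**Lemma 5.1 (Rescaling and Splitting).** Let $N\ge n\ge1$, and consider flows in $S$.

1. If $f$ is an integer flow with $[f]_n=O(1)$, there is an integer flow $f'$ with the same endpoints and $[f']_N=[f]_n+O(1/n)$.
2. Let $f$ be a circulation such that the extensive entries of $[f]_N$ are $O(\eta)$ and its effect entries are $O(1)$. There is a circulation $f'$ with $\langle f'\rangle_N=O(1)$ such that $f-f'$ has scaled effect $O(\eta)$. The bound on $\langle f'\rangle_N$ depends only on the bound on the effect entries.

*Proof.* Order the forms by increasing weight, with extensive forms first in case of a tie. Keep each form that is linearly independent of its predecessors on the space of circulations. This gives a basis $\ell_1,\ell_2,\dots$ of the dual space, with weights $w_1,w_2,\dots$. Let $b_1,b_2,\dots$ be the dual basis. Every form is a combination of kept forms that do not come after it.

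(1) Subtract a simple path with the same endpoints from $f$. This leaves a circulation $\sum_uc_ub_u$ with $c_u=O(n^{w_u})$. Multiply each $c_u$ by $(N/n)^{w_u}$. In the profile entry of a form of weight $w$, the terms with $w_u=w$ are unchanged, and those with $w_u<w$ are $O(1/n)$ at both scales. Round to an integer circulation at distance $O(1)$, and add the simple path back.

(2) Let $f'$ be the sum of the terms $\ell_u(f)b_u$ for which $\ell_u$ is an effect form. An extensive form of weight $w$ only involves effect forms of weight at most $w-1$, so it is $O(N^{w-1})$ on $f'$. An effect form of weight $w$ only involves forms of weight at most $w$. So it is $O(N^w)$ on $f'$ and $O(\eta N^w)$ on $f-f'$. ∎

### 5.2 The dilation lemma

The next lemma realizes exactly any flow whose profile is close to that of a given path, once some padding is added. Its scaled hurdle is at most slightly larger than that of the given path.

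**Lemma 5.2 (Dilation).** For every $B\ge1$ there is $K$ such that, for every $\varepsilon\in(0,1)$, there are $\eta>0$ and $n_0$ with the following property.

Let $n\ge n_0$ and $N\ge n_0n$. Let $\sigma$ be a path in a region $S$ that is $B$-bounded at scale $n$. Let $f$ be an integer flow in $S$ with the same endpoints, such that $\|[f]_N-[\sigma]_n\|\le\eta$. Then some path $\sigma'$ with these endpoints has Parikh vector $f+\gamma_S(\lfloor\varepsilon N\rfloor)$ and satisfies, in every coordinate,
$$H_N(\sigma')\le H_n(\sigma)+K\varepsilon .$$

*Proof.* We use downward induction on the depth $j$ of $S$. There is nothing to prove if $S$ has no edges. Otherwise put
$$
M=\lfloor\varepsilon N\rfloor,\qquad \eta=c_0\,\varepsilon^{2L},\qquad J=\lceil1/\eta\rceil,\qquad \varepsilon'=\eta/J^2 .
$$
The constant $c_0>0$ is small, and $n_0$ is chosen last. The constants in $O(\cdot)$ below depend on $B$, but not on $c_0$ or $\varepsilon$. We may therefore choose $c_0$ so that each of the finitely many estimates $O(\eta)N^w$ below is at most $M^w/2$.

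*Step 1: dilating chunks.* Read $\sigma$ from left to right, and close a *piece* as soon as it contains $n^{t(e)-j-1}$ occurrences of some edge $e$. There are $O(n)$ pieces. Without its last edge, a piece is a $B$-bounded path in a region $S'$ of depth $j+1$. Apply Lemma 5.1(1) to this path, then the induction hypothesis with $\varepsilon'$, and append the last edge again.

We compare the fine profiles, in $S$, of the old and new pieces. An extensive form of $S$ of weight $w$ restricts on $S'$ either to zero or to a form of weight at most $w-1$. This is clear for edge forms. For a cut $U$ that meets $S'$, there are two cases.

- If $S'\subseteq U$, we obtain an effect form, of weight $a(i)\le w-1$.
- Otherwise we obtain the cut form of $U\cap S'$, and $t(U\cap S')\le t(U)$.

When the restricted weight equals $w-1$, the two fine entries differ by $O(\varepsilon')$. When it is smaller, both are $O(1/n)$. Effect forms keep their weight, so their entries differ by $O(\varepsilon')$. The last edge contributes equally to the entries of edge forms of weight $1$, and $O(1/n)$ to all other entries.

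Group the pieces into $O(n/J^2)$ *chunks* of at most $J^2$ consecutive pieces. For each chunk $\chi$, concatenate its dilated pieces. We obtain a path $\chi'$ with the same endpoints, such that
$$
\langle\chi\rangle_n=O(J^2),\qquad
\langle\chi'\rangle_N=\langle\chi\rangle_n+O(\eta),\qquad
H_N(\chi')\le H_n(\chi)+O(\eta). \tag{5}
$$

*Step 2: steering.* Let $\varphi$ be a circulation with $\langle\varphi\rangle_N=O(1)$. Round $\varphi/J$ to an integer circulation at distance $O(1)$, and add a fixed multiple of $\gamma_S(M)/M$. Call the result $\psi$.

By (4) and the choice of $J$, a large enough multiple gives $\psi(e)\ge M^{t(e)-j-1}$. Moreover, extensive forms of weight $w$ are $O(M^{w-1})$ on $\psi$, and $\Delta(\psi)(i)=O(M^{a(i)})$. Lemma 2.4 therefore realizes $\psi$, on any state of $S$, by a cycle whose prefixes change counter $i$ by $O(M^{a(i)})$.

Repeat this cycle $J$ times, and call the result the *steering cycle* of $\varphi$. At scale $N$ it has three properties:

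- its fine profile is $O(J)$;
- its scaled effect differs from that of $\varphi$ by $O(J/N)$, which is $O(\eta)$;
- the scaled effects of its prefixes are within $O(\varepsilon)$ of the line segment from $0$ to its total scaled effect.

*Step 3: following $\sigma$.* Process the chunks in order. For a chunk $\chi$, let $\pi$ be the prefix of $\sigma$ that precedes it. Repeat $\lfloor N/n\rfloor$ times the following two actions: make a *correction* towards $\pi$, then follow $\chi'$. After the last chunk, make one correction towards $\pi=\sigma$.

A correction consists of a simple path to the end state of $\pi$, followed by a steering cycle. We show by induction that it can be chosen so that, afterwards, the scaled effect of the whole path built so far is within $O(\eta)$ of that of $\pi$.

Let $F$ be the flow built just before the steering cycle. For an extensive form $\ell$ of weight $w$, we claim that
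$$
\ell(F)/N^w=\ell(\pi)/n^w+O(\eta). \tag{6}
$$
There are three contributions to the left side.

- By (5), the copies of completed chunks contribute $\frac nN\lfloor\frac Nn\rfloor\,\ell(\pi)/n^w+O(\eta)$. The factor in front is $1-O(1/n_0)$.
- The copies of the current chunk contribute $O(J^2/n)$.
- There are $O(N/J^2)$ corrections, each with fine profile $O(J)$. Together they contribute $O(1/J)$.

This proves (6). By the induction hypothesis and (5), the scaled effect of $F$ is within $O(\eta)$ of that of some prefix of $\sigma$. In particular its norm is at most $B+1$.

Let $\pi'$ be the flow obtained by applying Lemma 5.1(1) to $\pi$. The circulation $\pi'-F$ satisfies the assumptions of Lemma 5.1(2). That lemma gives a circulation $\varphi$ whose fine profile is bounded in terms of $B$ only. The steering cycle of $\varphi$ completes the required correction.

Every prefix of $\sigma$ has scaled effect at least $-H_n(\sigma)$. During a correction, the new path stays within $O(\varepsilon)$ of a segment between two such scaled effects. During a copy of $\chi'$ we use the hurdle bound in (5), together with $\Delta(\pi)-H(\chi)\ge-H(\sigma)$. So the new path has scaled hurdle at most $H_n(\sigma)+O(\varepsilon)$.

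*Step 4: reaching the prescribed flow.* Let $F$ now be the flow after the last correction. We have $[F]_N=[\sigma]_n+O(\eta)$, so $f-F$ is an integer circulation with profile $O(\eta)$.

By (4) and the choice of $c_0$, the circulation $f-F+\gamma_S(M)$ is at least $M^{t(e)-j}/2$ on each edge. Each form of weight $w$ is $O(M^w)$ on it. Lemma 2.4 realizes it by a cycle with scaled hurdle $O(\varepsilon)$. Appending this cycle gives $\sigma'$. ∎

## 6. Limit shapes and model counting

### 6.1 The shape of one sequence

Fix a constant $A$, and call a run *short* if it has parameter $n\ge1$ and length at most $An^L$. We take $A$ large enough for short runs to exist with arbitrarily large parameters. Repeated insertion of $\bar g_1$ provides such runs.

For $k\le L$, let $V_k$ be the real span of the merges of $\mathcal K_k$. For $k>L$, put $V_k=0$. By (N1), $V_1$ is the span of $\mathcal L$. Put $W_k=\mathrm{out}(V_k)$, and define the *degree* of the sequence as
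$$
\kappa=\sum_k\dim(W_k\cap\ker\nu)=\sum_k\dim W_k-1 .
$$

Choose a basis of $W_1$, with integer weights, such that $W_k$ is spanned by the basis vectors of weight at least $k$. Since $\nu$ vanishes on $W_2$, we may assume that the first vector has weight $1$ and parameter $1$, and that the others have parameter $0$. Lift each vector of weight $k$ to $V_k$. Complete these lifts with a basis of $V_1\cap\ker\mathrm{out}$ that is adapted in the same way to the spaces $V_k\cap\ker\mathrm{out}$. The result is a basis of $V_1$ adapted to the $V_k$.

For $w\in w_0+V_1$, let $\mathrm{pr}_N(w)$ list the coordinates of $w-w_0$, each divided by $N$ to the power of its weight. We use the same notation for outputs, relative to $\mathrm{out}(w_0)$. Passing to the output simply drops the kernel coordinates.

By Lemma 3.2 and the bound on length, $\mathrm{pr}_n(w(\rho))=O(1)$ for short runs $\rho$ with parameter $n$. We will also use the following immediate fact.

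$(\ast)$ If a linear form $\ell$ vanishes on $V_{k+1}$, with $k\ge1$, and $\mathrm{pr}_N(w)=O(1)$, then $\ell(w)/N^k$ equals a fixed linear function of $\mathrm{pr}_N(w)$, up to $O(1/N)$.

**Proposition 6.1 (Realization).** For every $\varepsilon\in(0,1)$ there are a vector $\tau_\varepsilon=O(\varepsilon)$, a real $\eta>0$ and an integer $n_0$ with the following property. Let $\rho$ be a short run with parameter $n\ge n_0$, and let $N\ge n_0n$. Then every $w\in w_0+\mathcal L$ with
$$
\|\mathrm{pr}_N(w)-\mathrm{pr}_n(w(\rho))-\tau_\varepsilon\|\le\eta
$$
is the characteristic vector of a run.

*Proof.* In each component, extend the path of $\rho$ by a fixed path back to the entry state. This gives a cycle $\sigma$. By Lemma 3.2 and shortness, it is $B$-bounded at depth $0$, for a constant $B$. Let $K\ge1$ be given by Lemma 5.2, and put $\varepsilon_1=\varepsilon^L/(2K)$ and $M=\lfloor\varepsilon_1N\rfloor$.

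First we build a reserve. Put $M_l=\lceil\varepsilon N/2^l\rceil$, and apply Lemma 4.3 to the vectors $g(M_l)$, with $l$ decreasing from $\lceil\log_2(\varepsilon N)\rceil$ to $0$. We obtain a marked run $\beta$ with reserve at least $\varepsilon^LN^{a(i)}$.

As $N\to\infty$, the ratio $\sum_lM_l^k/N^k$ tends to $\varepsilon^k/(1-2^{-k})$. Hence $\mathrm{pr}_N(w(\beta)+\bar g(M))$ has a limit of norm $O(\varepsilon)$. This limit is $\tau_\varepsilon$.

Put $w'=w-w(\beta)-\bar g(M)\in\mathcal L$. By taking $\eta$ small and $n_0$ large, we make $\mathrm{pr}_N(w_0+w')$ as close to $\mathrm{pr}_n(w(\rho))$ as we wish. We check that $w'+\bar g(M)$ can be inserted into $\beta$.

Each form of depth $0$ and weight $k$ vanishes on $V_{k+1}$. By $(\ast)$, Lemma 5.2 applies to $\sigma$ and the flow of $w'$, with $\varepsilon_1$ in place of $\varepsilon$. It gives a cycle $\sigma'$ whose Parikh vector is the flow of $w'+\bar g(M)$, with
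$$H_N(\sigma')\le H_n(\sigma)+\varepsilon^L/2 .$$

The entry value of an active counter $i$ vanishes on $V_{a(i)+1}$, and in $\rho$ it is at least $H(\sigma)(i)-O(1)$. By $(\ast)$, in $w'$ it is at least $N^{a(i)}\bigl(H_n(\sigma)(i)-\varepsilon^L/2\bigr)$. Together with the reserve, this covers the hurdle of $\sigma'$.

Finally, consider any entry or exit coordinate that is not identically zero on $V_1$. Let $k$ be largest such that it is not identically zero on $V_k$. It is at least $M^k$ on $\bar g(M)$. It is nonnegative on $w(\rho)$, so by $(\ast)$ it is at least $-M^k$ on $w'$. Thus $w'+\bar g(M)$ is nonnegative.

Lemma 4.2 now gives a run with characteristic vector $w$. ∎

Let $\Sigma$ be the set of all limits of $\mathrm{pr}_n(\mathrm{out}(w(\rho)))$ along sequences of short runs whose parameters $n$ tend to infinity. It is a nonempty compact subset of the hyperplane $\Pi$ on which the first coordinate is $1$. We call it the *limit shape* of the sequence.

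**Theorem 6.2 (Limit Shape).**

1. The distance from $\mathrm{pr}_n(y)$ to $\Sigma$ tends to $0$, uniformly over the outputs $y$ of short runs with parameter $n$.
2. There are affine bijections $T_\varepsilon$ of $\Pi$, tending to the identity as $\varepsilon\to0$, and reals $\eta_\varepsilon>0$ with the following property. For each $\varepsilon\in(0,1)$ and all large $n$, every $y\in\mathrm{out}(w_0+\mathcal L)$ with parameter $n$ is an output if $\mathrm{pr}_n(y)$ is within $\eta_\varepsilon$ of $T_\varepsilon(\Sigma)$.

*Proof.* The first statement follows from boundedness and the definition of $\Sigma$.

For the second, take $\tau_\varepsilon$, $\eta$ and $n_0$ from Proposition 6.1. Let $\tau$ be the output part of $\tau_\varepsilon$, and let $\theta\ge0$ be its first coordinate. The map $T_\varepsilon$ adds $\tau$, then divides each coordinate of weight $k$ by $(1+\theta)^k$.

By compactness, there are finitely many short runs, with parameters at least $n_0$, such that each point of $\Sigma$ is within $\eta/4$ of the rescaled output of one of them.

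Given $y$ as in the statement, put $N=\lfloor n/(1+\theta)\rfloor$. For small $\eta_\varepsilon$ and large $n$, the vector $\mathrm{pr}_N(y)-\tau$ is within $\eta/2$ of the rescaled output of one of these runs. Lift $y$ to a vector $w\in w_0+\mathcal L$. The lattice $\mathcal L\cap\ker\mathrm{out}$ has full rank in $V_1\cap\ker\mathrm{out}$, so we may prescribe the kernel coordinates of $w$ up to $O(1)$. Proposition 6.1 then applies to $w$, once $n$ is large. ∎

### 6.2 Proof of Theorems 2.1 and 2.2

*Separating the cases.* Apply Theorem 3.1 to the observation $y=m$. Discard the sequences with a constant parameter, and take a common multiple of the periods $p$ of the others. A sequence is *relevant* to a residue class if the class is contained in $\nu(w_0+\mathcal L)$.

If no sequence is relevant, we are in case 1. If a relevant sequence has $\mathrm{out}(\bar g_\infty)\ne0$, Proposition 4.4 gives case 2.

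Otherwise, the output vanishes on $\mathcal K_\infty$ for every relevant sequence, because it is nonnegative there and vanishes at a relative interior point. By Lemma 3.2, the markings of $R_n$ have polynomially bounded norm, with a computable degree. The same is then true of $|R_n|$.

Every marking of $R_n$ is reached in fewer than $|R_n|$ firings. So we can compute $L$ such that, for any observation, each element of $X_n$ is produced by an accepting run of length $O(n^L)$.

Now decompose the VASS of an arbitrary observation. Refine the class so that each sequence is either relevant or has no large parameter in it. For a suitable $A$, every output with a large parameter in the class comes from a short run of a relevant sequence. If there is no relevant sequence, $X_n$ is eventually empty.

Otherwise, let $\kappa$ be the largest degree of a relevant sequence. It is computable. Both theorems follow if we show that $|X_n|/n^\kappa$ has a positive limit, after one more refinement of the class.

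*Negligible contributions.* A sequence of degree $\kappa'$ has $O(n^{\kappa'})$ lattice points with parameter $n$ and bounded $\mathrm{pr}_n$. So we may ignore the sequences of degree less than $\kappa$.

Say that two remaining sequences have the same *type* if they have the same spaces $W_k$ and the same affine space $\mathrm{out}(w_0)+W_1$. We claim that sequences of different types share only $o(n^\kappa)$ such lattice points.

The difference of two shared points lies in $W_1\cap W_1'\cap\ker\nu$. For each $k$, it is within $O(n^k)$ of both $W_{k+1}$ and $W'_{k+1}$, and hence of their intersection. So the number of shared points is $O(n^{\kappa''})$, where
$$\kappa''=\sum_k\dim(W_k\cap W'_k\cap\ker\nu).$$
We have $\kappa''<\kappa$ unless $W_k\cap\ker\nu=W_k'\cap\ker\nu$ for all $k$. In that case, the slices of the two affine spaces at parameter $n$ are parallel. If the slices coincide for two values of $n$, then the types are equal. This proves the claim, so we can count each type separately.

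*Counting one type.* Use a common basis and a common base point for the outputs of all sequences of the type. Changing the base point alters $\mathrm{pr}_n$ by $O(1/n)$.

Choose a lattice $\Lambda$ of full rank in $W_1$ that is contained in all the lattices $\mathrm{out}(\mathcal L)$. Each set $\mathrm{out}(w_0+\mathcal L)$ is a finite union of cosets of $\Lambda$. Refine the residue class so that each of these cosets has a point with parameter $n$ either for all $n$ in the class or for none.

Fix a coset of the first kind. Its points with parameter $n$ form a translate of $\Lambda\cap\ker\nu$. Rescaling divides every coordinate by a positive power of $n$, and volumes in $\Pi$ by $n^\kappa$. Hence there is $\varrho>0$ such that any fixed box $Q\subseteq\Pi$ receives $(\varrho\operatorname{vol}Q+o(1))\,n^\kappa$ rescaled points. We ignore the first coordinate, which is $1+O(1/n)$. If $\Pi$ is a point, its volume is $1$.

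Let $\Sigma^1,\dots,\Sigma^s$ be the limit shapes of the sequences of this type whose sets $\mathrm{out}(w_0+\mathcal L)$ contain the coset. By Theorem 6.2(1) and compactness, their short runs produce at most
$$
\Bigl(\varrho\operatorname{vol}\bigl(\textstyle\bigcup_l\Sigma^l\bigr)+o(1)\Bigr)n^\kappa
$$
outputs with parameter $n$ in the coset. By Theorem 6.2(2), for each $\varepsilon$, the coset contains at least
$$
\bigl(\varrho\operatorname{vol}O_\varepsilon-o(1)\bigr)n^\kappa
$$
outputs with parameter $n$ and bounded $\mathrm{pr}_n$. Here $O_\varepsilon$ is a bounded open neighbourhood of $\bigcup_lT^l_\varepsilon(\Sigma^l)$.

As $\varepsilon\to0$, the indicator function of $T^l_\varepsilon(\Sigma^l)$ tends to that of $\Sigma^l$ in $L^1$. The lower bounds therefore reach the upper bound in the limit. Summing over cosets and types shows that $|X_n|/n^\kappa$ converges. The limit is positive, because each $O_\varepsilon$ is open and nonempty. ∎

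## 7. Consequences and an example

The existence of the leading coefficient gives a convergence law for a uniformly chosen reachable marking. Bounds up to constant factors would not give it.

**Corollary 7.1 (Convergence Law).** Take a residue class in case 3 of Theorem 2.1, and a Presburger property $F(n,m)$. After splitting the class into finitely many residue classes, the proportion of markings of $R_n$ that satisfy $F$ converges on each of them. One can decide whether the limit is $0$, $1$, or strictly in between.

*Proof.* Apply Theorem 2.2 to the observations $F\wedge y=m$ and $\neg F\wedge y=m$, and compare the degrees. ∎

This applies, for instance, to the proportion of deadlocks and to the proportion of markings that enable a given transition.

**Corollary 7.2 (Place Bounds).** Take a residue class in case 3 of Theorem 2.1, and let $b_n$ be the largest number of tokens in a given place over $R_n$. After splitting the class into finitely many residue classes, $b_n+1\sim c\,n^k$ on each of them, for some $c>0$ and $k\in\mathbb N$.

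*Proof.* If the place is $p$, the observation $0\le y\le m(p)$ gives $|X_n|=b_n+1$. ∎

We return to the net of the introduction. Suppose that the second transition has fired $i$ times and the third $u$ times. Then $x+y=n-i$ and $z=y+i+u$. During the $j$-th visit to $q$, the third transition can fire any number of times from $0$ to $n-j$.

Put $s_i=\sum_{j=1}^i(n-j)$. With the control token in $p$, the reachable markings correspond to the triples with $0\le i\le n$, $0\le y\le n-i$ and $0\le u\le s_i$. With the token in $q$, we also need $i\ge1$ and $u\le s_i-y$. Therefore
$$
|R_n|=2\sum_{i=0}^n(n-i)\,s_i+O(n^3)=\frac{n^4}{4}+O(n^3),
$$
and rescaling gives the body (1). In particular, limit shapes need not be finite unions of polyhedra.

## 8. Conclusion

A Presburger description of a one-parameter state space gives its exact size. Theorem 2.1 shows that the form of the leading term does not depend on having such a description: along residue classes, every nonempty state space of subexponential size has an integer degree and a positive leading coefficient. This coefficient is a weighted sum of volumes of limit shapes.

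Our proof only transfers runs from smaller scales to larger ones. It therefore gives no rate of convergence, and no algorithm for approximating the coefficient to a prescribed accuracy. It also remains open which compact sets occur as limit shapes, and in particular whether they are always semialgebraic.
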